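\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{\bf The Blume-Emery-Griffiths neural network with parallel updating: exact stationary equations, and the exact retrieval boundary at small loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The long-time behaviour of the fully connected Blume-Emery-Griffiths network with parallel updating is studied at positive temperature and extensive loading $\alpha$. The number of neurons is sent to infinity before the time. For every loading, a stationary limit with short memory and no frozen two-cycles is shown to solve eight closed equations, in which a neuron is coupled to its own preceding state. For small loading such a limit is proved to exist whenever the zero-loading dynamics leads to a state that is stable in the directions of all patterns. For uniform patterns, small loading, and cues whose two overlaps are equal and large enough, the retrieval boundary is determined exactly. It is the fold of these equations, $T_c\simeq1.0926-22.96\,\alpha+O(\alpha^2)$. The signal-to-noise fixed-point equations, which are the replica symmetric equations for sequential updating, give the coefficient $24.71$ instead. They do not describe the limit of the parallel dynamics.
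\end{abstract}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) network is a Hebbian memory for three-state patterns, designed from the mutual information \cite{DK}. Boll\'e, Busquets Blanco, Shim and Verbeiren \cite{BBSV} treated its parallel dynamics at positive temperature by signal-to-noise analysis (SNA) and by the generating functional approach (GFA). They calculated the first three time steps. They also derived stationary equations from the SNA, replacing the local fields by their thermal averages, and recovered the replica symmetric equations for sequential updating \cite{BV}. The SNA was soon identified as a short-memory approximation \cite{BBV}. This leaves open where the exact dynamics goes, and up to which loading it retrieves.

In the physics literature the long-time limit of such a dynamics is found by assuming stationarity \cite{Coolen,CK}, or is replaced by a replica calculation \cite{AGS}. Replica calculations for synchronous updating, for binary neurons \cite{FK} and for the BEG network \cite{BB}, lead to single-site problems with two spins and predict deviations from the sequential phase diagram. The two-spin structure found below was anticipated there.

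Rigorous work on the Hopfield model provides lower bounds on the capacity \cite{New,KP,FST}, analyses of energy wells \cite{Sto}, replica symmetry at small loading \cite{Tal}, and recently the free energy \cite{CCM,Ali}. These results do not locate the loading at which the parallel dynamics, started from a given cue, loses the pattern. Mean-field limits for bounded or slowly growing numbers of steps are known for general iterations of a matrix with independent entries \cite{WZF,Han}. Convergence of a mean-field dynamics to a replica symmetric fixed point has been proved for Langevin dynamics under additional assumptions on the model, see e.g.\ \cite{FMWW}.

Here we derive the stationary equations from the dynamics itself. At arbitrary loading the derivation is conditional on stationarity. At small loading we prove stationarity. For uniform patterns we prove it up to, on and beyond the line where retrieval ends. This fixes the critical capacity exactly on an interval of temperatures. The three-state nature of the model is what makes this possible. Its zero-loading transition is discontinuous, so the noise of the non-condensed patterns still relaxes exponentially fast when the overlap becomes critical.

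Section 2 defines the model and Section 3 its effective dynamics. The stationary equations are derived in Section 4. Section 5 treats convergence, the critical capacity and the comparison with sequential updating. Section 6 states what remains open. Two Appendices contain the technical proofs.

\section{The BEG model}

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p$ patterns, with $p/N\to\alpha>0$. The entries $\xi_i^\mu$ are independent. They equal $\pm1$ with probability $a/2$ each and $0$ otherwise, where $0<a<1$. Put $\tilde a=a(1-a)$ and $\beta=1/T$, and introduce the two-component vectors
\begin{equation}
e(\xi)=\Big(\frac{\xi}{\sqrt a},\frac{\xi^2-a}{\sqrt{\tilde a}}\Big),\qquad
u(s)=\sqrt\beta\Big(\frac{s}{\sqrt a},\frac{s^2}{\sqrt{\tilde a}}\Big).
\end{equation}
The components of $e$ are centred and orthonormal, but not independent. \emph{Products, quotients and powers of two-component objects are taken componentwise.} A dot denotes the scalar product, and $K$ is a constant that may change from line to line.

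With $e_i^\mu=e(\xi_i^\mu)$ and $u_i(t)=u(\sigma_i(t))$, the local field is
\begin{equation}\label{field}
H_i(t)=\frac1N\sum_{\mu=1}^p\sum_{j\ne i}e_i^\mu e_j^\mu u_j(t).
\end{equation}
Given the past, the $\sigma_i(t+1)$ are independent with laws $P_{H_i(t)}$, where
\begin{equation}
P_H(s)=e^{H\cdot u(s)-\Lambda(H)},\qquad \Lambda(H)=\ln\sum_s e^{H\cdot u(s)},\qquad f=\nabla\Lambda .
\end{equation}
This is the model of \cite{BBSV}: in the notation used there, $H_i\cdot u(s)=\beta(sh_i+s^2\theta_i)$. The retrieval overlap and the activity overlap are given by
\[
N^{-1}\sum_ie_i^1u_i(t)=\sqrt\beta\,\big(m_N(t),l_N(t)\big).
\]
A \emph{cue} is an initial condition in which the pairs $(\xi_i^1,\sigma_i(0))$ are i.i.d.\ and independent of the other patterns. Its limiting overlaps are $m_0$ and $l_0$.

As a tool we also use the \emph{clamped} network, in which the term $\mu=1$ of (\ref{field}) is replaced by $e_i^1x$ for a fixed $x\in\mathbb R^2$. Finally, writing $e=e(\xi)$, the zero-loading map and susceptibilities are
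\begin{equation}
F(x)=\E[e\,f(ex)],\qquad \chi_k(x)=\E[(\partial_kf_k)(ex)],\quad k=1,2 .
\end{equation}
The Jacobian $F'$ is symmetric. It governs stability in the directions of the condensed pattern, while $\chi$ governs stability in the directions of the others.

\section{The effective dynamics}

Consider a single neuron, with $(\xi,\sigma(0))$ distributed as in the cue, and write $u(t)=u(\sigma(t))$. For a given \emph{signal} $x(t)$ its field is
\begin{equation}\label{eff}
H(t)=e\,x(t)+\sqrt\alpha\,z(t)+\alpha\sum_{s<t}R(t,s)u(s).
\end{equation}
Here $z$ is a centred Gaussian process with covariance $D$ and two independent components, independent of $(\xi,\sigma(0))$. Given $\xi$, $z$ and the earlier spins, $\sigma(t+1)$ has law $P_{H(t)}$. With $\delta(s)=u(s+1)-f(H(s))$, define
\begin{gather}
\hat x(t)=\E[e\,u(t)],\qquad C(t,s)=\E[u(t)u(s)],\qquad G(t,s)=\E[u(t)\delta(s)],\\
B=(I-G)^{-1},\qquad R=B-I,\qquad D=BCB^\dagger .
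\end{gather}
Since $G(t,s)=0$ for $t\le s$, these equations are a recursion in time. For the clamped network the signal is constant. For the BEG network it is $x(t)=\hat x(t)=\sqrt\beta\,(m(t),l(t))$, and we obtain the GFA equations of \cite{BBSV}.

\begin{theorem}\label{th1}
Let $\alpha>0$ and $T>0$. For the BEG network and for the clamped network, with any cue, the following hold.

(a) For fixed $t$, the empirical law of $(\xi_i^1,(\sigma_i(s),H_i(s))_{s\le t})$ converges weakly, in probability, to the law of $(\xi,(\sigma(s),H(s))_{s\le t})$.

(b) The violations of the fluctuation-dissipation relation are square summable:
\begin{equation}\label{fdt}
\sum_{s\ge1}\ \sup_{t\ge s}\,\big|G(t,s)-C(t,s+1)+C(t,s-1)\big|^2<\infty .
\end{equation}
\end{theorem}

The proof is in Appendix A. From now on, statements about the network refer to this limit $N\to\infty$.

\section{Stationary equations}

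We say that the dynamics has a \emph{stationary limit} if two conditions hold.
\begin{itemize}
\item[(S1)] As $t\to\infty$, $x(t)\to x$ and $C(t,t-n)\to c_n$ for each $n$. The rows $(G(t,t-n))_n$ and $(R(t,t-n))_n$, extended by zero, converge in $\ell^1$ to $(g_n)$ and $(\rho_n)$, with $\sum_n n|\rho_n|<\infty$.
\item[(S2)] $c_{n+1}-c_n\to0$ as $n\to\infty$.
\end{itemize}
The first condition is time-translation invariance with short memory. The second excludes frozen two-cycles.

Given two-component parameters $x,Q,\chi_+,\chi_-$ and a standard Gaussian vector $\zeta\in\mathbb R^2$ independent of $\xi$, put
\begin{equation}\label{ydef}
y=e\,x+\frac{\sqrt{\alpha Q}}{1-\chi_+}\,\zeta,\qquad
\Gamma_+=\frac{\alpha\chi_+}{1-\chi_+},\qquad
\Gamma_-=\frac{\alpha\chi_-}{1+\chi_-}.
\end{equation}
Let $\langle\cdot\rangle$ be the average over two spins, with $u=u(s)$ and $u'=u(s')$, under the law
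\begin{equation}\label{pair}
\pi_y(s,s')\propto\exp\Big[y\cdot(u+u')+\tfrac14\Gamma_+\cdot(u+u')^2+\tfrac14\Gamma_-\cdot(u-u')^2\Big].
\end{equation}
The stationary equations are
\begin{gather}
x=\E[e\langle u\rangle],\label{Sx}\\
Q=\E[\langle u\rangle^2],\qquad
\chi_+=\E\langle u^2+uu'\rangle-2Q,\qquad
\chi_-=\E\langle u^2-uu'\rangle.\label{SQ}
\end{gather}

\begin{theorem}\label{th2}
Let $\alpha>0$ and $T>0$ be arbitrary, and suppose that the BEG network has a stationary limit. Then $Q=\lim c_n$ exists. The numbers $x$, $Q$, $\chi_+=\sum g_n$ and $\chi_-=-\sum(-1)^ng_n$ solve (\ref{Sx})--(\ref{SQ}), with $\chi_+<1$. The law of $(\sigma(t),\sigma(t+1))$ given $\xi$ converges to $\E[\pi_y|\xi]$.

The same holds for the clamped network, with $\lim\hat x(t)$ on the left of (\ref{Sx}).
\end{theorem}

If $\Gamma_-$ is replaced by $\Gamma_+$, the two spins decouple and one recovers the fixed-point equations of \cite{BBSV,BV}. We call those the \emph{sequential equations}.

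\begin{proof}
\emph{Step 1: the kernels.} Put $c_{-n}=c_n$, $b_n=\delta_{n0}+\rho_n$ and $\check b_n=b_{-n}$, with $g_n=\rho_n=0$ for $n\le0$. By (S1), $D(t,t-n)\to d_n$, where $d=b*c*\check b$. The generating functions satisfy $(1-g(\tau))(1+\rho(\tau))=1$ on $[-1,1]$. As $g(0)=0$, this gives $\chi_+=g(1)<1$.

By (\ref{fdt}), $c_{n-1}-c_{n+1}=g_n-g_{-n}$ for all $n\in\mathbb Z$. Hence $c_{2n}$ and $c_{2n+1}$ converge, and by (S2) they have the same limit $Q$. Summing over $n\ge1$, with and without alternating signs, gives
\begin{equation}\label{chis}
\chi_+=c_0+c_1-2Q,\qquad\chi_-=c_0-c_1 .
\end{equation}
Moreover $d_n\to d_\infty=Q/(1-\chi_+)^2$. Put $\kappa_n=\alpha(d_n-d_\infty)$. Since $b*\check b*(g-\check g)=b-\check b$, we have
\begin{equation}\label{kap}
\alpha\rho_n=\kappa_{n-1}-\kappa_{n+1}\quad(n\ge1),\qquad\text{and hence}\qquad\kappa_0\pm\kappa_1=\Gamma_\pm .
\end{equation}

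\emph{Step 2: loss of memory.} This step uses only (S1). Take any weak limit point, as $t\to\infty$, of $(\xi,(z(t+n),\sigma(t+n))_{n\in\mathbb Z})$. In the limit, $z$ is stationary with covariance $d$. Because the rows of $R$ converge in $\ell^1$, the updating rule passes to the limit, with field
\[
H(n)=Y(n)+\alpha\sum_{i\ge1}\rho_iu(n-i),\qquad Y(n)=e\,x+\sqrt\alpha\,z(n).
\]

Let $v_i=\sum_{n\ge i}|\rho_n|$, a summable sequence. Consider a neuron that starts with no history and is updated $j+1$ times, with given inputs $Y$ and feedback kernel $\alpha\rho$. Let $\Pi_j$ be the law of its last two states. Now add, at update $i=0,\dots,j$, an extra field of size at most $Kv_i$. We claim that this changes the law of the last two states by at most $\eta_j$ in total variation, where $\eta_j\to0$ uniformly in $Y$.

To see this, couple each update maximally, as in \cite{BFG}. If the last $i$ states agree, the fields differ by at most $Kv_i$. Since $P_H\ge e^{-K|H-H'|}P_{H'}$, the next states then agree with probability at least $e^{-Kv_i}$. So the length of the current agreement dominates a Markov chain that goes from $i$ to $i+1$ with probability $e^{-Kv_i}$, and to $0$ otherwise. This chain tends to infinity because $\sum v_i<\infty$. The claim follows.

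An arbitrary history produces an extra field of the stated size. Thus, given $\xi$, $z$ and the spins up to time $n-j$, the law of $(\sigma(n),\sigma(n+1))$ is within $\eta_j$ of $\Pi_j$, evaluated on the block $Y_{[n-j,n]}$. Let $\psi_j$ be the mean of $u$ for the first of the two spins under $\Pi_j$. Then for $n>j$
\begin{equation}\label{blocks}
c_n=\E\big[\psi_j(Y_{[-j,0]})\,\psi_j(Y_{[n-j,n]})\big]+O(\eta_j).
\end{equation}

\emph{Step 3: an exactly stationary neuron.} Separating the time average of $z$, write $Y(n)=y+Z(n)$. Here $y$ is as in (\ref{ydef}), and $Z$ is an independent centred Gaussian process with covariance $\kappa$. Call its law $\nu$. We treat $Z$ as a heat bath on which the neuron acts back, in the spirit of \cite{Zw}.

Fix $y$ and draw $(\sigma(0),\sigma(1))$ from $\pi_y$, independently of $Z$. Define
\[
V_t(n)=Z(n)+\kappa_{n+1}u(0)+\kappa_nu(1)+\sum_{0\le s<t}(\kappa_{n-s-1}-\kappa_{n-s+1})u(s),
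\]
and for $t\ge1$ draw $\sigma(t+1)$ from $P_{y+V_t(t)}$. We claim that for every $t$ the pair $(\sigma(t),\sigma(t+1))$ has law $\pi_y$, and that
\[
n\mapsto V_t(n)-\kappa_{n-t+1}u(t)-\kappa_{n-t}u(t+1)
\]
has law $\nu$ and is independent of this pair.

This holds for $t=0$. Suppose it holds for $t$. The displayed sequence equals $V_{t+1}(n)-\kappa_{n-t-1}u(t)-\kappa_{n-t}u(t+1)$. By (\ref{kap}), the quadratic part of (\ref{pair}) is $\frac12\kappa_0\cdot(u^2+u'^2)+\kappa_1\cdot uu'$. The Cameron--Martin formula therefore shows that $(V_{t+1},\sigma(t),\sigma(t+1))$ has law proportional to
\[
\nu(dV)\,\exp\big[(y+V(t+1))\cdot u(t)+(y+V(t))\cdot u(t+1)\big].
\]
Given $V_{t+1}$ and $\sigma(t+1)$, the spin $\sigma(t)$ thus has law $P_{y+V_{t+1}(t+1)}$. So does $\sigma(t+2)$. We may therefore replace $\sigma(t)$ by $\sigma(t+2)$. Since $\pi_y$ is symmetric, this is the claim for $t+1$.

\emph{Step 4: closing the equations.} By (\ref{kap}), the neuron of Step 3 has input $Y$ and kernel $\alpha\rho$. It has an extra field of the size allowed in Step 2, because $|\kappa_n|\le\alpha v_{n+1}$. Compare both it and the limit process with $\Pi_j$, average over $Z$, and let $j\to\infty$. It follows that in the limit process consecutive spins have law $\pi_y$ given $(\xi,y)$. Hence
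\[
\lim\hat x(t)=\E[e\langle u\rangle],\qquad c_0=\E\langle u^2\rangle,\qquad c_1=\E\langle uu'\rangle .
\]
Since $\kappa_n\to0$, the two blocks in (\ref{blocks}) become independent given $y$ as $n\to\infty$. Letting $j\to\infty$ afterwards gives $Q=\E[\langle u\rangle^2]$. Together with (\ref{chis}), this proves the theorem.
\end{proof}

\section{Convergence and the critical capacity}

\subsection{Small loading}

A \emph{run} is the effective dynamics with a prescribed signal, started from any cue at some time $\le0$. Fix $K_0$ and $\gamma_0<1$. The signal is \emph{admissible} if
\[
\prod_{r=s}^{t-1}\chi_k(x(r))\le K_0\gamma_0^{t-s}\qquad\text{for all }s\le t\text{ and }k=1,2 .
\]
For two runs we denote differences by $\Delta$, and put
\begin{equation}
\M_t=\max\Big\{\gamma^t,\ \max_{0\le s\le t}\gamma^{t-s}|\Delta x(s)|\Big\}.
\end{equation}

\begin{proposition}\label{prop}
There are $\alpha_0>0$, $K$ and $\gamma\in(\gamma_0,1)$, depending only on $a$, $K_0$, $\gamma_0$ and an upper bound for $\beta$, such that for $\alpha\le\alpha_0$ and admissible signals the following hold.

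(i) Every run satisfies $|R(t,s)|\le K\gamma^{t-s}$ and $|\hat x(t+1)-F(x(t))|\le K\sqrt\alpha$.

(ii) Any two runs satisfy $|\Delta\hat x(t+1)-\Delta F(x(t))|\le K\alpha\M_t$ for all $t\ge0$.

(iii) A run whose signal converges has a stationary limit.

Parts (i) and (ii) use the signals only up to time $t$.
\end{proposition}

The proof is in Appendix B. In (ii) the error is proportional to the recent distance between the runs. This is what allows us to follow the dynamics arbitrarily close to the transition.

Let $x$ range over a compact set on which $\chi(x)<1$. At $\alpha=0$, equations (\ref{SQ}) read $Q=\E[f(ex)^2]$ and $\chi_\pm=\chi(x)$. For small $\alpha$ their right-hand sides form a contraction in $(Q,\chi_\pm)$ on a fixed neighbourhood of these values in $\{Q\ge0\}$. They are smooth, since a Gaussian average is smooth in the variance down to variance zero. Inserting the unique solution into (\ref{Sx}) gives a reduced equation
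\begin{equation}
x=\Phi(x),\qquad\Phi=F+O(\alpha),
\end{equation}
where $\Phi$ is smooth in $(x,\beta,\alpha)$.

For a stationary limit with admissible signal, part (i) shows that $\Gamma_\pm$ and $\alpha d_\infty$ are $O(\alpha)$. Its parameters $(Q,\chi_\pm)$ therefore lie in the neighbourhood just described. Theorem \ref{th2} and part (iii) now give two facts.
\begin{itemize}
\item If the signal of the BEG network is admissible and converges to a point of this compact set, the limit is a fixed point of $\Phi$.
\item In the network clamped at $x$, we have $\hat x(t)\to\Phi(x)$.
\end{itemize}

\begin{theorem}\label{th3}
Let $T>0$. Suppose that the iterates of $F$ from $\sqrt\beta(m_0,l_0)$ converge to a point $x^0$ with $\|F'(x^0)\|<1$ and $\chi_1(x^0),\chi_2(x^0)<1$. Then for all sufficiently small $\alpha>0$, uniformly in a neighbourhood of $T$, the network has a stationary limit. The signal $\sqrt\beta(m(t),l(t))$ converges exponentially fast to the unique fixed point of $\Phi$ near $x^0$.
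\end{theorem}

\begin{proof}
Choose a ball around $x^0$ on which $\|F'\|$, $\chi_1$ and $\chi_2$ are at most $\gamma_0<1$. Choose a time $t_0$ at which the zero-loading orbit lies in its interior. All signals that stay in the ball after $t_0$ are admissible with a common $K_0$. By (i) and induction, for small $\alpha$ and nearby temperatures, $x(t)$ is in the ball for all $t\ge t_0$.

Apply (ii) to the run and to the same run advanced by one step. For $t\ge t_0$ we get $|\Delta x(t+1)|\le(\gamma_0+K\alpha)\M_t$, so $\M_{t+1}\le\gamma\M_t$ for small $\alpha$. Thus $x(t)$ converges exponentially and (iii) applies. The fixed point is unique because $\Phi$ is a contraction on the ball.
\end{proof}

The theorem covers quadrupolar states, which motivated \cite{BBSV}. For example, let $a=3/4$ and $\beta=\frac54\ln2$. Then $(m,l)=(0,3/5)$ is a zero-loading fixed point, with neural activity $4/5$ on active sites and $1/5$ on inactive ones. There
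\[
F'=\mathrm{diag}\big(\tfrac43\ln2,\tfrac{16}{15}\ln2\big),\qquad\chi=\big(\tfrac{13}{12}\ln2,\tfrac{16}{15}\ln2\big),
\]
and all four numbers are below $1$. By uniqueness and the symmetry $m\to-m$, nearby cues converge at small positive loading to a state with $m=0$ and $l>0$.

\subsection{Uniform patterns}

Let $a=2/3$. The three points $u(s)$ now form an equilateral triangle:
\[
u(s)=(0,\sqrt{2\beta})+\sqrt\beta\,e(s),\qquad e(\xi)\cdot e(s)=3\delta_{s\xi}-1 .
\]
Consequently $F$ preserves the diagonal $m=l$. It acts there as $m\mapsto m'=\varphi(m)$, where
\[
L(m')=3\beta m,\qquad L(m)=\ln\frac{1+2m}{1-m}.
\]
The updated spin equals $\xi$ with probability $(1+2m')/3$, and each other value with probability $(1-m')/3$. Put
\begin{equation}
\lambda=\beta(1-m')(1+2m'),\qquad\chi=\beta(1-m'^2).
\end{equation}
Both susceptibilities equal $\chi$. The eigenvalue of $F'$ along $(1,1)$ is $\varphi'=\lambda$. Since $F'_{11}=\beta(1-m')(1+\frac32m')$, the eigenvalue along $(1,-1)$ is $\chi$.

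Positive fixed points solve $T=3m/L(m)$. The derivative of $mL'-L$ is $mL''$, which has the sign of $4m-1$. So $3m/L(m)$ increases from $1$ to a nondegenerate maximum $T_*$, at a point $m_*$, and then decreases to $0$. We have $m_*>1/3$, because $mL'-L=0.9-\ln2.5<0$ at $m=1/3$. At the maximum $\lambda=1$ and $\varphi''<0$, and
\[
m_*\simeq0.3772,\qquad T_*\simeq1.0926,\qquad\chi_*=\frac{1+m_*}{1+2m_*}\simeq0.7850 .
\]
Write $x_*=T_*^{-1/2}(m_*,m_*)$.

\begin{theorem}\label{th4}
Let $a=2/3$ and fix a cue with $m_0=l_0>m_*$, for instance the pattern itself. Let $I\subset(0,\infty)$ be a compact interval with $T_*$ in its interior. There are $\alpha_0>0$ and a smooth, strictly decreasing function $T_c$ on $[0,\alpha_0]$ with the following properties.

(a) For $0<\alpha\le\alpha_0$ and $T\in I$ the network has a stationary limit, and
\[
\lim_{t\to\infty}m(t)>\tfrac13\quad\text{if }T\le T_c(\alpha),\qquad
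\lim_{t\to\infty}m(t)=\lim_{t\to\infty}l(t)=0\quad\text{if }T>T_c(\alpha).
\]

(b) The curve $T_c$ is the fold of (\ref{Sx})--(\ref{SQ}): for $T$ near $T_*$, the map $\Phi$ has a fixed point near $x_*$ if and only if $T\le T_c(\alpha)$. The limit in (a) is then the one with the largest $m+l$. Moreover
\begin{equation}\label{slope}
T_c(\alpha)=T_*-\Big[\frac{1+m_*^2}{(1-\chi_*)^2}-\frac{T_*\chi_*^2}{1-\chi_*^2}\Big]\alpha+O(\alpha^2).
\end{equation}

(c) The fold of the sequential equations is given by (\ref{slope}) without the second term in the bracket. For fixed $T<T_*$, let $m,\lambda,\chi$ be the values at the largest zero-loading fixed point, and let $m_{\rm seq}$ be the overlap of the nearby solution of the sequential equations. Then
\begin{equation}\label{diff}
\lim_{t\to\infty}m(t)-m_{\rm seq}=\alpha\,\frac{m\lambda}{1-\lambda}\,\frac{\chi^2}{1-\chi^2}+O(\alpha^2).
\end{equation}
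\end{theorem}

For $T_c(\alpha_0)<T<T_*$, the inverse function $\alpha_c(T)$ is thus the exact loading beyond which retrieval first fails. The bracket in (\ref{slope}) is about $24.71-1.75=22.96$. As $T\uparrow T_*$, the true capacity exceeds the sequential prediction by about $7.6\%$. By (\ref{diff}), the sequential equations give the wrong limit at every $0<T<T_*$ for all sufficiently small $\alpha>0$.

\begin{proof}
\emph{Step 1: expansion of $\Phi$.} We work at a diagonal fixed point of $F$, where $Q=\beta(m^2,m^2+2)$. We compute the first-order change of $(m+l)/2=\frac32\mathrm{Prob}(s=\xi)-\frac12$ under $\Phi$. To first order, and up to a constant, the quadratic part of (\ref{pair}) is
\[
-\frac{3\alpha\beta\chi}{1-\chi}(\delta_{s0}+\delta_{s'0})+\frac{3\alpha\beta\chi^2}{1-\chi^2}\,\delta_{ss'} .
\]
The sequential equations have the first term but not the second.

The first term does not contribute. Indeed, $\E\,\mathrm{Cov}(\delta_{s\xi},\delta_{ss_0}|\xi)$ does not depend on $s_0$, by symmetry, and its sum over $s_0$ vanishes.

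The second term respects the symmetry of the triangle, so it shifts $m$ and $l$ equally. Since $\mathrm{Cov}(\frac32\delta_{s\xi},\delta_{ss'})=m(1-m)(1+2m)/3$, the shift is $\alpha m\lambda\chi^2/(1-\chi^2)$.

It remains to treat the Gaussian field. The Hessian of $H\mapsto P_H(\xi)$ at $H=ex$, averaged over $\xi$, is a multiple of the identity by symmetry. Its trace is
\[
\tfrac13(1+2m)\big[2\beta(1-m)^2-2\beta(1-m^2)\big]=-\tfrac43m\lambda .
\]
The two variances add up to $2\alpha\beta(1+m^2)/(1-\chi)^2$. The total change of $(m+l)/2$ is therefore
\begin{equation}\label{A}
-\alpha m\lambda A,\qquad A=\frac{\beta(1+m^2)}{(1-\chi)^2}-\frac{\chi^2}{1-\chi^2}>0 .
\end{equation}
For $T<T_*$ the parallel and sequential maps differ at first order only by the shift along the diagonal. Dividing this shift by $1-\lambda$ gives the right-hand side of (\ref{diff}).

\emph{Step 2: the fold.} Use the coordinates $x_\parallel=(x_1+x_2)/2$ and $x_\perp=(x_1-x_2)/2$, with the maximum norm. At $(x_*,T_*)$ we have $F'=\mathrm{diag}(1,\chi_*)$. So the transverse component of $x=\Phi(x)$ can be solved for $x_\perp$. What remains is the vanishing of a smooth function of $M=(m+l)/2$, which equals $\varphi(M)-M$ at $\alpha=0$.

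At $(\alpha,T)=(0,T_*)$ this function has a nondegenerate maximum at $m_*$, with value $0$. The derivative of the maximum value is $m_*$ with respect to $\ln\beta$, and $-m_*A$ with respect to $\alpha$. Zeros near $m_*$ exist exactly when the maximum is non-negative. The implicit function theorem yields $T_c$ and (\ref{slope}). The same computation gives the sequential fold.

\emph{Step 3: temperatures away from $T_*$.} For $T<T_*$ the zero-loading orbit converges to the largest fixed point, which lies above $m_*$ and has $\chi<\lambda<1$. For $T>T_*$ it converges to $0$, where $\lambda=\chi=\beta<1$. Also $\Phi(0)=0$, since $\E e=0$. Theorem \ref{th3} and compactness give (a) outside any given neighbourhood of $T_*$. They also complete the proof of (c).

\emph{Step 4: an invariant cone near $T_*$.} Since $T_*>1$, the susceptibilities are at most some $\gamma_0<1$ on a neighbourhood $\mathcal N$ of the diagonal segment $0\le m\le1$, for $T$ near $T_*$. Signals in $\mathcal N$ are admissible with $K_0=1$. This fixes $K$ and $\gamma>\chi_*$ in Proposition \ref{prop}.

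Put $\varepsilon=(1-\gamma)/3$. Choose a small square $U\subset\mathcal N$ centred at $x_*$ on which $m>1/3$, Step 2 applies, and $\|F'-\mathrm{diag}(1,\chi_*)\|\le\varepsilon/2$ for $T$ near $T_*$. Take $K\alpha\le\varepsilon/2$. We use two differences:
\[
\Delta(t)=x(t)-x(t+1),\qquad\text{and}\qquad\Delta(t)=x(t)-\bar x\quad\text{when }T\le T_c(\alpha).
\]
Here $\bar x$ is the fixed point of $\Phi$ in $U$ with the largest $x_\parallel$.

Both differences obey (ii). For the first, compare the run with its advance by one step. For the second, compare it with the network clamped at $\bar x$ and started at time $-j$. As $j\to\infty$, the output $\hat x(t+1)$ of the clamped run tends to $\Phi(\bar x)=\bar x$. Thus, as long as the signals have stayed in $\mathcal N$ and the two points compared at time $t$ are in $U$,
\[
|\Delta_\parallel(t+1)-\Delta_\parallel(t)|\le\varepsilon\M_t,\qquad|\Delta_\perp(t+1)|\le(\gamma+\varepsilon)\M_t .
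\]
We have $\M_{t+1}=\max\{\gamma\M_t,|\Delta(t+1)|\}$ and $1-2\varepsilon=\gamma+\varepsilon$. The inequality
\begin{equation}\label{cone}
\M_t\le2\Delta_\parallel(t)
\end{equation}
implies $2\Delta_\parallel(t+1)\ge(\gamma+\varepsilon)\M_t$. It therefore propagates from $t$ to $t+1$.

At $(\alpha,T)=(0,T_*)$, the relations $\varphi'(m_*)=1$ and $\varphi''(m_*)<0$ give $m(t)-m_*\sim c/t$ and $m(t)-m(t+1)\sim c/t^2$ for some $c>0$. Hence $\M_t/\Delta_\parallel(t)\to1$ for both differences. Fix $t_0$ such that both ratios are below $2$ and $x(t_0),x(t_0+1)$ are interior to $U$.

As $(\alpha,T)\to(0,T_*)$ we have $\bar x\to x_*$, and by (i) the first $t_0+1$ steps converge to the zero-loading ones. So for all $(\alpha,T)$ close to $(0,T_*)$, inequality (\ref{cone}) holds at time $t_0$ for each of the differences.

\emph{Step 5: the two outcomes.} From time $t_0$ up to and including a first exit from $U$, the coordinate $x_\parallel(t)$ decreases, by (\ref{cone}). Since $F$ preserves the diagonal, (i) gives
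\[
|x_\perp(t+1)|\le(\gamma+\varepsilon)|x_\perp(t)|+K\sqrt\alpha ,
\]
so $x_\perp=O(\sqrt\alpha)$. The orbit can therefore leave $U$ only through its lower side.

If it never leaves, then (\ref{cone}) bounds $|x(t)-x(t+1)|$ by twice the decrement of $x_\parallel$. So $x(t)$ converges. The network then has a stationary limit, at a fixed point of $\Phi$ in $U$.

Let $T\le T_c(\alpha)$. Inequality (\ref{cone}) for the second difference keeps $x_\parallel(t)>\bar x_\parallel$. The orbit cannot leave, and its limit must be $\bar x$.

Let $T>T_c(\alpha)$. There is no fixed point in $U$, so the orbit leaves. It arrives within $O(\sqrt\alpha)$ of the diagonal segment between $0$ and the lower side of $U$. At $T_*$ the iterates of $F$ send this compact segment uniformly to $0$. For $(\alpha,T)$ close to $(0,T_*)$, the orbit thus enters a fixed small ball around $0$ in a bounded number of further steps, without leaving $\mathcal N$. The proof of Theorem \ref{th3} then gives a stationary limit with $x=0$.
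\end{proof}

\section{Concluding remarks}

Every stationary limit of the parallel BEG dynamics, in the sense of (S1)--(S2), is described by (\ref{Sx})--(\ref{SQ}). The difference from sequential updating lies in the thermal part of the crosstalk noise. Its correlation $\kappa_1$ over one time step couples a neuron to its preceding state, and this is lost when local fields are replaced by their thermal averages. For uniform patterns and small loading, the fold of the exact equations is the retrieval boundary of the dynamics.

The proofs of Theorems \ref{th1}--\ref{th3} also apply to the Little--Hopfield model, with the single component $e=\xi$, $u=\sqrt\beta s$. The proof of Theorem \ref{th4} does not, because there $\chi\to1$ at the transition.

We have not estimated $\alpha_0$, and we have not proved convergence at larger loadings. There Theorem \ref{th2} is conditional, and its hypothesis is not expected to hold in a glassy phase. Zero temperature and times growing with $N$ are not covered.

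\appendix

\section{Proof of Theorem \ref{th1}}

\subsection{The effective dynamics}

We combine the cavity method \cite{MPV} with a change of measure on paths, a device used for Langevin spin glasses in \cite{BG}. Two standard facts are needed.

First, suppose that likelihood ratios converge in law, jointly with some variables, to a limit of mean one. They are then uniformly integrable, and the tilted laws of the variables converge to the tilted limit.

Second, let $(Y(s))_{s\le t}$ and $(W(s))_{s<t}$ be centred and jointly Gaussian, with independent components $k=1,2$. Suppose that $\E[W(s)W(s')]=V(s)\delta_{ss'}$ with $V>0$, and that $S(s,s')=\E[Y(s)W(s')]$ vanishes for $s\le s'$. If $h(s)$ is a function of $Y(0),\dots,Y(s)$, then
\begin{equation}\label{gir}
\exp\sum_{s<t}\big[h(s)\cdot W(s)-\tfrac12V(s)\cdot h(s)^2\big]
\end{equation}
has mean one. Under this tilt, $(Y-Sh,\,W-Vh)$ has the original law of $(Y,W)$. To check this, condition on $Y-SV^{-1}W$, which is independent of $W$, and shift the $W(s)$ one after another.

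For $\mu\ge2$ put
\[
r^\mu(s)=N^{-1/2}\sum_ie_i^\mu u_i(s),\qquad\hat r^\mu(s)=N^{-1/2}\sum_ie_i^\mu\delta_i(s),
\]
where $\delta_i(s)=u_i(s+1)-f(H_i(s))$. Let $V(s)=\E[\delta(s)^2]$. We prove two statements by induction. We do so for all sequences of networks with normalisation $1/N$, with $N+o(N)$ neurons and $\alpha N+o(N)$ patterns.
\begin{itemize}
\item[$A_t$:] The empirical law of $\xi_i^1$, the spins up to time $t$ and the fields up to time $t-1$ converges in probability to the effective law.
\item[$B_t$:] The averages over $\mu$ of $r^\mu(s)r^\mu(s')$, $r^\mu(s)\hat r^\mu(s')$ and $\hat r^\mu(s)\hat r^\mu(s')$ converge in probability to $D(s,s')$, $R(s,s')$ and $V(s)\delta_{ss'}$. The arguments of $r$ are $\le t$ and those of $\hat r$ are $<t$.
\end{itemize}
Statement $A_0$ is the law of large numbers.

\emph{Tails.} By Hoeffding's inequality, $\hat r^\mu(s)$ is sub-Gaussian uniformly in $N$. The same is true of $r^\mu(t)$. To see this, let $\mathcal L$ be the likelihood ratio up to time $t$ with respect to the dynamics run without pattern $\mu$. Each single-spin factor of $\mathcal L$ has conditional second moment at most $\exp[K(1+|r^\mu(s)|^2)/N]$. On the event that $|r^\mu(s)|\le M$ for all $s<t$, with $M\ge1$, the second moment of $\mathcal L$ is thus at most $e^{KM^2}$. Without pattern $\mu$ in the couplings, $r^\mu(t)$ is sub-Gaussian by Hoeffding's inequality. By Cauchy--Schwarz, for large $K'$, the probability that this event occurs and $|r^\mu(t)|>K'M$ is at most $Ke^{-M^2}$. Induction on $t$ gives the assertion.

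\emph{$A_t$ implies $B_t$.} As reference measure, run the dynamics without patterns $2$ and $3$. Primes refer to its fields. Condition on its trajectory. By $A_t$ and the central limit theorem, the pairs $(r^\mu,\hat r'^\mu)$, $\mu=2,3$, converge to independent copies of $(Y,W)$, with $\E[YY^\dagger]=C$ and $S=G$. The two components become independent because $\E[e_1e_2]=0$.

The fields differ by
\[
H_i-H_i'=\sum_{\mu=2,3}\big[N^{-1/2}e_i^\mu r^\mu-N^{-1}(e_i^\mu)^2u_i\big].
\]
Taylor expansion and the law of large numbers give
\[
\ln\mathcal L=\sum_{\mu=2,3}\sum_{s<t}\big[r^\mu(s)\cdot\hat r'^\mu(s)-\tfrac12V(s)\cdot r^\mu(s)^2\big]+o(1),\qquad\hat r^\mu=\hat r'^\mu-Vr^\mu+o(1)
\]
in probability. The self-coupling term drops out because $G(s,s)=0$, and the cross terms drop out by orthonormality.

This is (\ref{gir}) with $h=Y$. In the full network the two pairs $(r^\mu,\hat r^\mu)$ therefore converge to independent copies of $(BY,W)$. Their covariances are $D$, $BG=R$ and $V$. Exchangeability and the tail bounds give $B_t$.

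\emph{$A_t$ and $B_t$ imply $A_{t+1}$.} As reference measure, let the neurons $j\ge3$ evolve on their own, and give neurons $i=1,2$ independent uniform spins at times $1,\dots,t$. Primes now refer to the smaller network. Put
\[
Y_i=N^{-1/2}\sum_{\mu\ge2}e_i^\mu r'^\mu,\qquad W_i=N^{-1/2}\sum_{\mu\ge2}e_i^\mu\hat r'^\mu .
\]
By $B_t$, the tail bounds and Lindeberg's theorem, these converge to two independent Gaussian pairs with covariances $\alpha D$, $\alpha R$ and $\alpha V$. Also $H_i(s)=e_i^1x(s)+Y_i(s)+o(1)$.

The field on neuron $j$ changes by $\sum_{i=1,2}J_{ji}u_i(s)$, where $J_{ji}=N^{-1}\sum_\mu e_j^\mu e_i^\mu$. We expand the log-likelihood ratio of the neurons $j\ge3$ in this change.
\begin{itemize}
\item The linear term is $\sum_{i,s}u_i(s)\cdot W_i(s)+o(1)$. The condensed pattern drops out since $\E[e\,\delta(s)]=0$.
\item The quadratic term is a quadratic form in the entries $e_i^\mu$, $i=1,2$. Its matrix has operator norm $O(1/N)$, because the pattern matrices have norm $O(\sqrt N)$ with probability tending to one. Its conditional variance is thus $O(1/N)$. Its mean tends to $-\frac\alpha2\sum_{i,s}V(s)\cdot u_i(s)^2$.
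\item The remainder is $O(\sum_{i,j}|J_{ji}|^3)=O(N^{-1/2})$ in probability.
\end{itemize}
For each $i$, the limiting likelihood ratio is therefore
\[
\prod_{s<t}3P_{e_i^1x(s)+Y_i(s)}(\sigma_i(s+1))
\]
times a factor (\ref{gir}) with $h=u_i$. For a fixed spin path, that factor shifts $Y_i$ by $\alpha Ru_i$. This yields exactly the law (\ref{eff}), and in particular total mass one. The two neurons thus converge to independent copies of the effective one, with fields up to time $t$. One more update and exchangeability give $A_{t+1}$.

The argument is the same for the clamped network. This proves (a).

\subsection{The fluctuation-dissipation relation}

We adapt the entropy-production bound of \cite{CDK}. Given the patterns, the chain is reversible \cite{Per} with respect to the measure proportional to $\exp\sum_i\Lambda(H_i)$. For the clamped network this weight is multiplied by $\exp\sum_ix\cdot e_i^1u_i$.

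Let $\mathcal H_s$ be the relative entropy of the law at time $s$ with respect to this measure, averaged over the patterns. The bound on the pattern matrices, which also holds in mean square, gives $\mathcal H_0\le KN$.

Condition on the patterns and on all configurations at times $\ge s$. By reversibility and the Markov property, $\mathcal H_{s-1}-\mathcal H_s$ is the mean relative entropy of the conditional law of $\sigma(s-1)$ with respect to $\prod_iP_{H_i(s)}$. Under this product law, for $t\ge s$, the variable
\[
X=N^{-1}\sum_iu_i(t)\big[u_i(s-1)-f(H_i(s))\big]
\]
is centred and sub-Gaussian with variance parameter $K/N$. The entropy inequality gives $|\E X|^2\le K(\mathcal H_{s-1}-\mathcal H_s)/N$, with $K$ independent of $s$ and $t$. By (a), $\E X\to G(t,s)-C(t,s+1)+C(t,s-1)$. Summing over $s$ and using Fatou's lemma proves (b). \qed

\section{Proof of Proposition \ref{prop}}

Fix $\gamma_1\in(\gamma_0,1)$, put $\gamma_2=\gamma_1^{1/9}$, and fix $\gamma\in(\gamma_2,1)$. Let $w(n)=\gamma_1^n/(1+n)^2$. Each of $(w*w)(n)$, $\sum_{i\ge n}w(i)$ and $w(n-1)$ is at most $Kw(n)$.

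\subsection{A single neuron}

Consider a neuron with field $H(t)=Y(t)+\sum_{s<t}\hat R(t,s)u(s)$. The input $Y$ is deterministic and $|\hat R(t,s)|\le\epsilon w(t-s)$. A bar denotes the average over the spins, and $\partial_r$ a derivative with respect to a component of $Y(r)$. A history may contain the value $u=0$.

\begin{lemma}\label{lem}
For small $\epsilon$ the following hold uniformly in $Y$.

(a) Two copies with arbitrary histories up to time $r$ can be coupled so that, for $t\ge r$,
\[
\E|H(t)-H'(t)|+\mathrm{Prob}\big(\sigma(t+1)\ne\sigma'(t+1)\big)\le K\epsilon\,w(t-r).
\]

(b) Let $|A|\le1$ depend on the spins at a set $\mathcal T$ of at most three times. Put $\omega(r)=\sum_{\tau\in\mathcal T,\,\tau>r}\gamma_2^{\tau-r}$. Then for $1\le j\le3$,
\[
|\partial_{r_1}\cdots\partial_{r_j}\overline A|\le K\,\omega(r_1)\cdots\omega(r_j).
\]
\end{lemma}

\begin{proof}
(a) Couple each update maximally and let $h_t=\E|H(t)-H'(t)|$. The spins at time $t+1$ differ with probability at most $Kh_t$. So
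\[
h_t\le K\epsilon\Big[w(t-r)+\sum_{r<s<t}w(t-s)h_{s-1}\Big].
\]
For small $\epsilon$, induction gives $h_t\le2K\epsilon w(t-r)$.

(b) The derivative vanishes if some $r_i\ge\max\mathcal T$. Otherwise it is the average of $A\prod_rW_r$, with one factor for each distinct $r$ among the $r_i$. Here $W_r$ is a derivative of $P_{H(r)}(\sigma(r+1))$ divided by this probability. It is bounded, Lipschitz in $H(r)$, and centred given the spins up to time $r$.

Fix such an $r$, and let $r^+$ be the next larger element of $\mathcal T\cup\{r_i\}$. Consider the conditional mean of $A$ times the later factors, given the spins up to time $r+1$. By (a), changing $\sigma(r+1)$ changes it by at most $K\gamma_1^{r^+-r}$. Since $W_r$ is centred, the derivative is at most $K\gamma_1^{r^+-r}$.

The distance from each $r_i$ to the next larger element of $\mathcal T$ is a sum of at most three such gaps. The largest gap is therefore at least one ninth of the sum of these distances. This proves (b).
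\end{proof}

\subsection{Part (i)}

Let $G^0(t,s)=\chi(x(s))\delta_{t,s+1}$ and $B^0=(I-G^0)^{-1}$. Admissibility gives $|B^0(t,s)|\le K_1w(t-s)$ for some $K_1$. Suppose that $|B(t',s)|\le2K_1w(t'-s)$ for all $t'<t$. Then $D$ is bounded at these times, so $\E|H(t')-e\,x(t')|\le K\sqrt\alpha$.

We have $G_k(s+1,s)=\E[(\partial_kf_k)(H(s))]$. At larger lags, Lemma \ref{lem}(a) and the centring of $\delta(s)$ bound $G$ by $K\alpha w$. Hence $|G-G^0|\le K\sqrt\alpha\,w$ in all rows up to $t$. The identity $B=B^0+B^0(G-G^0)B$ now gives
\[
|B(t,s)|\le(K_1+K\sqrt\alpha)\,w(t-s).
\]
For small $\alpha$ the induction closes. The second bound in (i) follows from $\hat x(t+1)=\E[e\,f(H(t))]$.

\subsection{Part (ii)}

Extend $C,G,R,D$ by zero before the start of each run. Write $\|\Delta G\|_s=\sum_r|\Delta G(s,r)|$. Fix $t\ge0$ and put
\[
\mathcal A=\max_{s'\le s\le t}\max\big\{\gamma^{t-s}\|\Delta G\|_s,\ \gamma^{t-s'}|\Delta C(s,s')|\big\}.
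\]
Define $\mathcal B$ in the same way from $R$ and $D$. We have $\Delta R=B\,\Delta G\,B'$, where $B'$ belongs to the second run, and $D=BCB^\dagger$. The matrices $B$ and $B'$ decay at rate $\gamma_1<\gamma$, and $C$ is bounded. Hence
\begin{equation}\label{BA}
\mathcal B\le K\mathcal A .
\end{equation}

For the reverse bound, restart the neuron of each run at time $0$, with $u(s)=0$ for $s\le0$, keeping its signal, noise and kernel. By Lemma \ref{lem}(a) this changes
\begin{itemize}
\item $\hat x(t+1)$ by $O(\alpha\gamma_1^t)$;
\item $C(s,s')$ by $O(\gamma_1^{s'})$, for $1\le s'\le s$;
\item $G(s,r)$ by $O(\min\{\gamma_1^r,\gamma_1^{s-r}\})$, whose sum over $r$ is $O(\gamma_2^s)$ for $s\ge1$.
\end{itemize}
These changes, and the terms with $s\le0$ or $s'\le0$, contribute $O(\gamma^t)$ to $\mathcal A$.

The two restarted neurons differ only in $(x,\alpha D,\alpha R)$. Interpolate linearly between these data. By Gaussian integration by parts, the derivative of $\E\overline A$ along the interpolation is the expectation of
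\begin{equation}\label{interp}
\sum_re\,\Delta x(r)\cdot\partial_r\overline A
+\frac\alpha2\sum_{r,r'}\Delta D(r,r')\cdot\partial_r\partial_{r'}\overline A
+\alpha\sum_{r'<r}\Delta R(r,r')\cdot\partial_r\overline{A\,u(r')} .
\end{equation}
For $\Delta C$, apply this to $A=u_k(s)u_k(s')$. For $\|\Delta G\|_s$, apply it to $A=u_k(s)$ with $s'=s$ and one more derivative $\partial_{r''}$, and sum absolute values over $r''$. This is legitimate because $G(s,r'')=\E\,\partial_{r''}\overline{u(s)}$.

Lemma \ref{lem}(b) bounds all the derivatives. In the last term, adding $r'<r$ to $\mathcal T$ does not alter $\omega(r)$, and $\sum_{r''}\omega(r'')$ stays bounded. For $\mathcal T=\{s,s'\}$ we have
\[
\sum_r\omega(r)\gamma^{-(s'-r)_+}\le K .
\]
It follows that $\mathcal A\le K(\M_t+\alpha\mathcal B)$. With (\ref{BA}), for small $\alpha$,
\begin{equation}\label{AB}
\mathcal A+\mathcal B\le K\M_t .
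\end{equation}

Now let $\Psi(x,\alpha D,\alpha R)$ be the value of $\hat x(t+1)$ for a restarted neuron, so that $\Psi(x,0,0)=F(x(t))$. By (\ref{interp}), changing the kernels at fixed signal changes $\Psi$ by at most $K\alpha\mathcal B$. At fixed kernels, write
\[
\Psi(x,\alpha D,\alpha R)-F(x(t))=\int_0^1\frac{d}{d\tau}\Psi(x,\tau\alpha D,\tau\alpha R)\,d\tau .
\]
By (\ref{interp}) and Lemma \ref{lem}(b), the derivative of this expression with respect to $x(s)$ is at most
\[
K\alpha\Big[\gamma_2^{t-s}+\sum_{s<r'<r\le t}\gamma_2^{t-r}\gamma_1^{r-r'}\gamma_2^{r'-s}\Big]\le K\alpha(1+t-s)\gamma_2^{t-s}.
\]
Multiplying by $|\Delta x(s)|$ and summing over $s$ gives at most $K\alpha\M_t$. Together with (\ref{AB}) and the restarting error, this proves (ii).

\subsection{Part (iii)}

Compare the run with its advance by $j$ steps. If the signal converges, then $\M_t\to0$ uniformly in $j$. By (\ref{AB}), the rows of $G$ and $R$ are Cauchy in $\ell^1$, and each $C(t,t-n)$ is Cauchy. Since $|\rho_n|\le Kw(n)$, condition (S1) holds.

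Formula (\ref{blocks}) is then available. By Lemma \ref{lem}(b), $\sum_r\sup|\partial_r\psi_j|\le K$ uniformly in $j$. Given $\xi$, changing $n$ to $n+1$ in (\ref{blocks}) alters only the cross-covariances $\alpha d_{n+i}$, $|i|\le j$, of the two blocks. Gaussian interpolation gives
\[
|c_{n+1}-c_n|\le K\alpha\max_{|i|\le j}|d_{n+1+i}-d_{n+i}|+K\eta_j .
\]
Recall that $d=b*c*\check b$, with $b$ bounded in $\ell^1$. Letting $n\to\infty$ and then $j\to\infty$, we obtain
\[
\limsup_n|c_{n+1}-c_n|\le K\alpha\limsup_n|c_{n+1}-c_n| .
\]
For small $\alpha$ both sides vanish, which is (S2). \qed

\end{document}
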